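# One Latent Generator for Every Decoder: Minimax Rates for Unconditional Generative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a target distribution can be generated when it shares a latent variable with a source task. Under the Shared Embedding condition of Tian and Shen, the source supplies $n_s$ draws of a $d$-dimensional latent vector with a $\beta$-smooth density. The target supplies $n_t$ input–output pairs of an $r$-smooth decoder into $\mathbb R^D$. We ask whether the target must pay for learning latent directions that its decoder ignores. For decoders of Jacobian rank at most $k$, with $r>1$ and $rD\ge d$, the minimax Wasserstein error is
$$n_t^{-r/d}+(n_s+n_t)^{-\min\{\frac12,\frac{\beta+1}{2\beta+m}\}},\qquad m=\min\Big\{D,\ k-1+\max\Big(1,\frac{d-k+1}{r}\Big)\Big\},$$
with logarithmic gaps only at boundary parameter values. The ignored directions disappear from the source term once $r$ reaches Sard's threshold $d-k+1$. Below that threshold they can add a fractional dimension. A single latent estimator, built with no knowledge of the target, is optimal for all these decoders at once.

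## 1. Introduction

A common way to adapt a generative model to a new domain is to keep its latent generator fixed and retrain the decoder. Tian and Shen (2024) formalize this through a Shared Embedding condition (SEC), under which the source and target variables are $X_s=g_s(U)$ and $X_t=g_t(U)$ for one latent vector $U\in\mathbb R^d$. They learn the law of $U$ from the source with a diffusion model or a flow, and they learn $g_t$ from the target. For a $\beta$-smooth latent density and an $r$-smooth decoder, their Wasserstein bound is, up to logarithms,
$$n_t^{-\frac{r}{2r+d}}+n_s^{-\frac{\beta}{2\beta+d}}.\tag{1}$$

A shared latent vector must be rich enough for the source. A simpler target may respond to only a few of its directions, and these may change from point to point. This raises the question studied here: *must the target pay for learning the directions it ignores, given that the latent generator is trained before anyone knows which they are?*

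We first review what is known. A $\beta$-smooth density in dimension $d\ge3$ can be estimated in Wasserstein distance at rate $n^{-(\beta+1)/(2\beta+d)}$ (Liang, 2021; Niles-Weed and Berthet, 2022). A smooth function can be recovered from noiseless random evaluations at rate $n^{-r/d}$ (Bauer et al., 2017; Krieg and Sonnleitner, 2024). Combining these results improves (1), but the source term still involves all $d$ directions.

Low-dimensional structure has been exploited in several ways. Divol (2022) and Tang and Yang (2023) treat smooth densities on regular manifolds. Chae (2022) and Stéphanovitch et al. (2024) treat smooth images of an unobserved latent vector whose law is known. Weed and Bach (2019) need only covering numbers, and obtain the empirical rate $n^{-1/m}$ in dimension $m>2$. Niles-Weed and Rigollet (2022) control the empirical measure uniformly over linear projections. Recent transfer and semi-supervised theory concerns conditional generation (Cheng et al., 2025; Chong and Feng, 2026; Huang and Huang, 2026).

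A low-rank decoder creates a different difficulty. Its output may have atoms and need not lie on a manifold. The smoothness is then available only in the latent space, and the low dimension only in the output space. To our knowledge, no earlier result uses both in this situation. Our contributions are as follows.

**1). A latent generator for all targets.** We construct one estimator of the latent law whose image is accurate simultaneously under every decoder in the class. Knowing the decoder in advance would not improve its worst-case rate.

**2). Exact transfer and non-transfer rates.** We determine the minimax rate under the SEC in both sample sizes. This gives a necessary and sufficient condition for transfer to improve the rate.

**3). A two-scale geometric bound.** We bound how much of a small latent cube can be mapped into each output cell, summed over the cells. This estimate connects latent smoothness with output dimension.

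Section 2 describes the setting. Sections 3 and 4 treat latent and target generation. Section 5 explains the proof strategy, and Section 6 concludes. All proofs are in the Appendix.

## 2. Shared latent structure and generation accuracy

Let $\mathbb U=[0,1)^d$. The norm $\|\cdot\|_{C^r}$ is the largest of the sup-norms of the partial derivatives of order less than $r$ and the $(r+1-\lceil r\rceil)$-Hölder constants of those of order $\lceil r\rceil-1$. Our $(d,D,r,\beta)$ are the $(d_u,d_{x_t},r_g,r_u)$ of Tian and Shen.

**Assumption 1 (Sampling).** We observe $N=n_s+n_t$ independent draws $U_i$ from a law $P$ on $\mathbb U$. For $n_t\ge1$ of them we also observe $X_i=g(U_i)$.

The source outputs are omitted, since the SEC imposes no relation between the two decoders.

**Assumption 2 (Latent density).** The law $P$ belongs to the class $\mathcal P$ of laws with a density $p\ge b$ satisfying $\|p\|_{C^\beta}\le B_u$. Here $\beta>0$ and $0<b<1<B_u$.

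**Assumption 3 (Decoder).** For some $r>1$ and $1\le k\le\min(d,D)$, the decoder belongs to
$$\mathcal G=\{g:\mathbb R^d\to\mathbb R^D:\ \|g\|_{C^r}\le1,\ \operatorname{rank}\nabla g(u)\le k\text{ for all }u\}.$$

The choice $k=\min(d,D)$ imposes no rank restriction and gives the smoothness class of Tian and Shen, up to scaling.

Write $g_\#P$ for the law of $g(U)$, and let $\mathcal W(\mu,\mu')=\sup\int f\,d(\mu-\mu')$, with the supremum over 1-Lipschitz $f$. The minimax risk is
$$\mathcal R(n_s,n_t)=\inf_{\hat\mu}\ \sup_{P\in\mathcal P,\,g\in\mathcal G}\mathrm E\,\mathcal W(\hat\mu,g_\#P).$$
Define
$$m=\min\Big\{D,\ k-1+\max\Big(1,\frac{d-k+1}{r}\Big)\Big\},\qquad \varepsilon_1=N^{-\frac{\beta+1}{2\beta+m}},\qquad \varepsilon_2=N^{-\frac{\beta+r}{2\beta+d}}.$$
We have $k\le m\le d$, and $rm\ge d$ whenever $rD\ge d$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters of the two classes. We call the parameters *regular* if none of the following equalities holds:
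$$m=2,\quad r=d-k+1,\quad rD=d,\quad r(D-k+1)=d-k+1,\quad \tfrac{\beta+1}{2\beta+m}=\tfrac{\beta+r}{2\beta+d}.$$
Results are stated for regular parameters. Otherwise, Theorems 1 and 2 hold up to a power of $\log N$, and the proofs indicate where it enters.

**Table 1.** Error terms for $rD>d$, omitting $N^{-1/2}$ and logarithms.

| Result | Target term | Source term |
|---|---|---|
| Tian and Shen (2024) | $n_t^{-r/(2r+d)}$ | $n_s^{-\beta/(2\beta+d)}$ |
| Known interpolation and density rates combined | $n_t^{-r/d}$ | $N^{-(\beta+1)/(2\beta+d)}$ |
| Theorem 2 (minimax) | $n_t^{-r/d}$ | $N^{-(\beta+1)/(2\beta+m)}$ |

## 3. Latent generation

### 3.1 The estimator

A dyadic number is $2^{-i}$ with $i\ge0$. A dyadic cube is a half-open cube of the corresponding grid, and $|A|$ denotes Lebesgue measure.

**Partitions.** For a bounded continuous map $h$ into $\mathbb R^D$, let $\mathcal A_s(h)$ be the partition of $\mathbb U$ into the nonempty sets $\mathbb U\cap h^{-1}(Q)$, where $Q$ is a dyadic cube of side $s$. We call these sets cells. For a finite partition $\mathcal A$ and dyadic $\ell$, put
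$$K(\mathcal A,\ell)=\sum_{A\in\mathcal A}\max_B\frac{|A\cap B|}{\ell^d},\qquad K(\mathcal A,0)=\#\mathcal A,$$
where $B$ ranges over dyadic cubes of side $\ell$. Let $\Pi_\ell$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each such cube. Let $\Pi_0$ be the identity.

**Nets.** Let $\mathcal U_r$ be the union over $r'\ge r$ of the unit balls of $C^{r'}(\mathbb R^d,\mathbb R^D)$, with the sup-distance on $\mathbb U$. These sets are nested, and $\mathcal U_r$ is bounded in $C^r$. Its $s$-packing number is therefore at most $\exp(Cs^{-d/r})$ (Kolmogorov and Tikhomirov, 1959).

For an integer $t\ge1$, take the union of those $\mathcal U_r$ whose $s$-packing number is at most $e^t$. Let $\mathcal N(D,s,t)$ be a maximal $s$-separated subset of this union. By nestedness, it has at most $e^t$ elements.

**Criterion.** Consider all common refinements
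$$\mathcal A=\mathcal A_s(h)\vee\mathcal A_{2s}(h'),\qquad s=2^{-i},\quad h\in\mathcal N(D,s,t),\quad h'\in\mathcal N(D,2s,t'),$$
with $D,i,t,t'\ge1$. Pair each with $\ell=0$ and with every dyadic $\ell\ge s$, and give the pair the weight $L=2(t+t'+i)+D$. Summing over all pairs gives $\sum e^{-L}\le1$. Let $\ell_*$ be a dyadic number of order $N^{-1/(2\beta+d)}$. For a signed measure $\mu$, define the seminorm
$$T(\mu)=\sup_{(\mathcal A,\ell)}\frac{\sum_{A\in\mathcal A}\big|\int\Pi_\ell1_A\,d\mu\big|}{\sqrt{K(\mathcal A,\ell)}+\sqrt L}+\ell_*^{d/2}\|\Pi_{\ell_*}\mu\|_1.\tag{2}$$
With $P_N$ the empirical measure, let $\hat P$ be the first member of a countable dense subset of $\mathcal P$ that minimizes $T(P_N-\cdot)$ to within $N^{-1/2}$.

Fitting under multiscale constraints follows Nemirovski (2000), and the weights follow Barron et al. (1999). The estimator does not depend on $g$, $r$, $k$ or $D$.

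### 3.2 Accuracy under all decoders

**Theorem 1 (Latent generation).** *For every $(r,k,D)$ as in Assumption 3 with $rD\ge d$,*
$$\sup_{P\in\mathcal P}\mathrm E\sup_{g\in\mathcal G}\mathcal W(g_\#\hat P,g_\#P)\ \asymp\ \sup_{g\in\mathcal G}\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathrm E\,\mathcal W(\hat\mu,g_\#P)\ \asymp\ N^{-1/2}+\varepsilon_1+\varepsilon_2 .$$
*Here $\hat\mu$ ranges over estimators that use the $N$ latent draws and know $g$.*

**Training before the target is known.** In the first expression the decoder is chosen adversarially after training. In the second it is revealed before training. The two errors have the same order.

**Accuracy for the source is not enough.** Consider an estimator whose density is a trigonometric polynomial of degree less than an integer $n_0\asymp N^{1/(2\beta+d)}$, the usual choice for estimating $p$. Take $p=1+cn_0^{-\beta}\cos(2\pi n_0u_1)$, and let $g=(cu_1,0,\dots,0)$ on $\mathbb U$. Testing against this cosine shows that the target error is at least of order $N^{-(\beta+1)/(2\beta+d)}$. This is polynomially larger than the rate in Theorem 1 whenever $d>\max(m,2)$.

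## 4. Unconditional generation via transfer learning

Compute $\hat P$ from the larger of the two latent samples. Choose $\hat g$ from a countable dense subset of $\mathcal G$ so that $|\hat g(U_i)-X_i|\le n_t^{-r/d}$ for all target pairs. Then generate from $\hat g_\#\hat P$. When $n_s\ge n_t$, this procedure freezes the source generator and fits only the decoder.

**Theorem 2 (Minimax rate).** *Under Assumptions 1–3, suppose that $rD\ge d$ or $D\ge3$. For all $n_s\ge0$ and $n_t\ge1$,*
$$\mathcal R(n_s,n_t)\asymp n_t^{-\max(r/d,\,1/D)}+N^{-\frac{\beta+1}{2\beta+m}}+N^{-1/2}.$$
*The rate is attained by $\hat g_\#\hat P$ if $rD\ge d$, and by the empirical law of the target outputs otherwise.*

Setting $n_s=0$ and comparing terms gives the following.

**Corollary 3 (Transfer versus non-transfer).** *Let $rD>d$ and $\kappa=\min\{\frac12,\frac{\beta+1}{2\beta+m}\}$. Then $\mathcal R(0,n_t)\asymp n_t^{-\min(r/d,\kappa)}$. Source data can improve this order if and only if $r/d>\kappa$. In that case, $n_s\gtrsim n_t^{r/(d\kappa)}$ is necessary and sufficient to reach $n_t^{-r/d}$.*

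**The cost of ignored directions.** The source term has dimension $m=k$ exactly when $D=k$ or $r\ge d-k+1$. The latter is the smoothness required in Sard's (1942) theorem for maps from $\mathbb R^d$ to $\mathbb R^k$. In all other cases $m>k$. The target term does not depend on $k$.

The number $m$ bounds the Hausdorff dimension of $g(\mathbb U)$, by the constant rank theorem and Federer (1969, §3.4.3). The source term is thus the rate for a $\beta$-smooth density in dimension $m$, although the target law need not have any such density.

**Comparison with Tian and Shen (2024).** Take $d=D=10$, $r=4$ and $\beta=1$. Bound (1) is $n_t^{-2/9}+n_s^{-1/12}$. Combining known results gives $n_t^{-2/5}+N^{-1/6}$, which is exact for $k=10$. For $k=3$ we have $m=4$, and the exact rate is $n_t^{-2/5}+N^{-1/3}$. The source size needed for the full benefit falls from $n_t^{12/5}$ to $n_t^{6/5}$.

Comparing (1) with its non-transfer version suggests that transfer helps when $r>\beta$. This condition is neither necessary nor sufficient. Under the conditions of Corollary 3, transfer helps for every $\beta$ if $r>d/2$. It does not help for $(d,D,k,r,\beta)=(10,3,3,4,3)$.

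## 5. Core proof strategy

The proofs have three parts.

**Using latent smoothness at each output scale.** We decompose a Lipschitz test function over output scales $s$, as in Dudley (1969). At scale $s$ we smooth in the latent space at a second scale $\ell$. The bias is of order $s\ell^\beta$, and the stochastic error is of order $s\sqrt{K/N}$.

**Bounding $K$ near degenerate points.** Counting cells does not suffice, because the count does not decrease as $\ell$ grows. The following theorem supplies the required decrease.

**Theorem 4 (Two-scale bound).** *For $g\in\mathcal G$ and dyadic $s\le\ell\le s^{1/r}$,*
$$K(\mathcal A_s(g),\ell)\ \le\ C\,\ell^{-m}\Big(\frac{\ell}{s}\Big)^{\frac{d-m}{r-1}}.\tag{3}$$
*In addition, $K(\mathcal A_s(g),0)\le Cs^{-m}$.*

The proof uses local polynomial approximation and semialgebraic sections, the method behind Yomdin's (1983) quantitative Sard theorem. Choosing the point of least Jacobian in each fiber adapts an idea of D'Acunto and Kurdyka (2006). We use these sections to weight the cells, and we carry the weights through a tree of cubes.

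**Constructing hard decoders.** The lower bounds use rank-one staircase maps in the style of Whitney (1935) and Kaufman (1979). Their plateaus fill a constant fraction of the latent cube.

## 6. Conclusion

Under the SEC, the latent generator can be trained once, with no information about future targets, at no cost in minimax rate. Each target then receives a source error governed by its own dimension $m$.

Our estimator establishes the statistical limit, and we do not claim that it is computationally efficient. Whether a trained diffusion model or flow attains Theorem 1 remains open. We have not treated unbounded latent vectors, decoders with $r\le1$, or the case $D\le2$ with $rD<d$.

## Appendix A. Proofs

### A.1 Proofs for Section 5

Call a set or map *tame* if it is semialgebraic, with the number and degrees of its defining polynomials bounded in terms of $(d,D,r)$. The coefficients are arbitrary. The standard facts (T1)–(T5) are listed in Section A.4.

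For a map $\phi$ into $\mathbb R^\nu$, put $J\phi=\det(\nabla\phi\nabla\phi^\top)^{1/2}$. We write $\sigma_\nu$ for the $\nu$-th largest singular value. An empty supremum is zero.

**Lemma 5.** *Let $\phi:\mathbb R^{d_1}\to\mathbb R^\nu$ be a polynomial of bounded degree with $J\phi>0$. Let $E\subset\mathbb R^{d_1}$ be a closed cube of side $\rho$, and let $Q\subset\mathbb R^\nu$ be a cube of side $t$. For $J_0,\eta>0$:*

*(a) $\displaystyle\int\sup\{1/J\phi(z):z\in E,\ \phi(z)=y\}\,dy\le C\rho^\nu$;*

*(b) $|\{z\in E:\phi(z)\in Q,\ J\phi(z)\ge J_0\}|\le Ct^\nu\rho^{d_1-\nu}/J_0$;*

*(c) $|Q\cap\phi(\{z\in E:\sigma_\nu(\nabla\phi(z))\le\eta\})|\le C\eta\rho\,t^{\nu-1}$.*

*Proof.* (a) By (T2), choose a tame section $\zeta(y)$ that minimizes $J\phi$ on each fiber in $E$. Almost everywhere, $\nabla\phi(\zeta)\nabla\zeta$ is the identity. The Cauchy–Binet formula gives $1/J\phi(\zeta)\le\sum_S|\det\nabla\zeta_S|$, where $S$ ranges over sets of $\nu$ coordinates. Integrate and apply (T5).

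(b) The function $J\phi$ is at most the sum of the absolute $\nu\times\nu$ minors of $\nabla\phi$. For each minor, fix the other $d_1-\nu$ variables and apply (T5). This gives $\int_{E\cap\phi^{-1}(Q)}J\phi\le Ct^\nu\rho^{d_1-\nu}$.

(c) Over the set in question, choose a tame section $\zeta$ with values in $E\cap\{\sigma_\nu(\nabla\phi)\le\eta\}$. Since $\nabla\phi(\zeta)\nabla\zeta$ is the identity, $\|\nabla\zeta\|\ge1/\eta$ almost everywhere. Applying (T5) on coordinate lines gives $\int|\partial_i\zeta_j|\le C\rho t^{\nu-1}$ for all $i,j$. ∎

**Proof of Theorem 4.** Put $\lambda=s/\ell$. Let $\rho_0$ and $\rho_1$ be the largest dyadic numbers not exceeding $\lambda^{1/(r-1)}$ and $s^{1/r}$, respectively. Then $\ell\le\rho_1\le\rho_0\le1$.

Throughout, $R\subset\mathbb U$ is a dyadic cube of side $\rho\in[\rho_1,\rho_0]$. We call $R$ *finest* if $\rho=\rho_1$. Let $\pi$ be the Taylor polynomial of $g$ of degree $\lceil r\rceil-1$ at the center of $R$. On the closed concentric cube $3R$,
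$$|g-\pi|\le C_0\rho^r,\qquad\|\nabla g-\nabla\pi\|\le C_0\rho^{r-1}\le C_0\lambda.\tag{4}$$

*Step 1: weights.* Fix a set $I$ of $\nu$ output coordinates, and put
$$J(u)=\det\big(\nabla g_I(u)\nabla g_I(u)^\top+\lambda^2\mathrm{Id}\big)^{1/2},\qquad\phi(u,v)=\pi_I(u)+\lambda v,\quad v\in\mathbb R^\nu.$$
By (4) and Weyl's inequality for singular values, $J(u)\asymp J\phi(u,v)$ for $u\in R$.

Let $A'$ be a measurable subset of one cell, contained in $R$, and let $B\subset R$ be a dyadic cube of side $\ell$. On $B$, the map $g-\pi$ oscillates by at most $C\lambda\ell=Cs$. Hence $\phi$ maps $(A'\cap B)\times[0,\ell]^\nu$ into a cube of side $Cs$. Lemma 5(b) yields
$$\frac{|A'\cap B|}{\ell^d}\le C\,\frac{s^\nu}{\ell^\nu}\,\sup_{A'}\frac1J.\tag{5}$$

Tile $\mathbb R^\nu$ by cubes of side $\lambda\rho$, and let $Q(y)$ be the tile containing $y$. Define
$$w_R(y)=\sup\big\{1/J(u):u\in R,\ \operatorname{dist}(g_I(u),Q(y))\le\sqrt D\lambda\rho\big\}.$$
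Every $u$ in this supremum satisfies $\phi(u,v)=y$ for some $|v|\le C\rho$, because $\rho^r\le\lambda\rho$. Lemma 5(a) therefore gives the first inequality in
$$\int w_R\le C\rho^\nu,\qquad\int_Yw_R\le C\rho^{\nu+r-1}/\lambda.\tag{6}$$
Since $w_R$ is constant on tiles, the second holds whenever $Y$ occupies at most a fraction $C\rho^{r-1}/\lambda$ of each tile. We then call $Y$ *sparse for $R$*. Finally, $s\le\lambda\rho$ implies
$$1/J(u)\le w_R(y)\quad\text{if }u\in R\text{ and }|g_I(u)-y|\le\sqrt Ds.\tag{7}$$

*Step 2: the case $m=D$.* Let $I$ contain all coordinates, and use the cubes of side $\rho_0$. Apply (5) to $A'=R\cap g^{-1}(Q)$, average (7) over $y\in Q$, and sum over $Q$ and $R$. This gives
$$K(\mathcal A_s(g),\ell)\le C\ell^{-D}\sum_R\int w_R\le C\ell^{-D}\rho_0^{D-d},$$
which is (3). In Steps 3–5 we assume $m<D$ and take $\nu=k$.

*Step 3: finest cubes.* Every subspace of $\mathbb R^D$ of dimension at most $k$ admits a set $I$ of $k$ coordinates such that $|x|\le C|x_I|$ on the subspace. To see this, extend it to dimension $k$ and choose a largest minor of a basis. Apply this to the range of $\nabla g(u)$. By (4), a finest cube $R$ is covered by the tame sets
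$$S_{R,I}=\big\{u\in R:|\nabla\pi(u)v|\le C_1\big(|\nabla\pi_I(u)v|+\rho_1^{r-1}|v|\big)\text{ for all }v\big\}.$$
It suffices to bound the contribution of each $I$ to $K$. Fix $I$ and write $S_R=S_{R,I}$.

Let $\gamma$ be a tame map from a subset of $\mathbb R$ into $S_R$, and suppose that the range of $\pi_I\circ\gamma$ has diameter at most $Cs$. The definition of $S_R$ and (T5) give
$$\int|(\pi\circ\gamma)'|\le C(s+\rho_1^{r-1}\rho_1)\le Cs.\tag{8}$$
Put $C_2=\sqrt D+C_0$. We draw two consequences from (8).

> **(M)** For each $y\in\mathbb R^k$, the images of $S'=\{u\in S_R:|\pi_I(u)-y|\le C_2s\}$ under $\pi$ and $g$ are covered by $C$ cubes of side $s$.

For each output coordinate $j$, apply (8) to a tame section $\gamma$ of $\pi_j$ restricted to $S'$. Since $(\pi_j\circ\gamma)'=1$, the set $\pi_j(S')$ has length at most $Cs$. It has boundedly many components by (T1). This proves (M) for $\pi$, and (4) gives it for $g$.

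> **(L)** There is a set $Y_R$, sparse for $R$, with the following property. If $y\notin Y_R$, $u\in S_R$ and $|g_I(u)-y|\le\sqrt Ds$, then some $u'\in R$ satisfies $g_I(u')=y$ and $|g(u')-g(u)|\le Cs$.

Let $\Omega=\pi_I(S_R)$. By (M), each fiber of $\pi_I$ in $S_R$ contains a bounded number of points whose $\pi$-images form an $s$-net of the image of that fiber. By (T2), these points can be chosen as tame sections $\zeta_1,\dots,\zeta_M:\Omega\to S_R$. By (T3), the sections are $C^1$ off a closed tame set $Z\supset\partial\Omega$ of dimension less than $k$. Let $Y_R$ be the closed $C_2s$-neighborhood of $Z$. It is sparse by (T4), since $s\asymp\rho_1^r$.

Take $u,y$ as in (L), and put $y'=\pi_I(u)$. Choose $j$ with $|\pi(u)-\pi(\zeta_j(y'))|\le s$. The closed ball of radius $C_2s$ about $y$ contains $y'$ and avoids $Z$. It therefore lies in $\Omega$, and $\zeta_j$ is $C^1$ on it. By (4), the map $x\mapsto y+x-g_I(\zeta_j(x))$ sends this ball into itself. Brouwer's theorem gives a fixed point $x$, and $u'=\zeta_j(x)$ satisfies $g_I(u')=y$. Applying (8) to $\zeta_j$ along the segment from $y'$ to $x$ proves (L).

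*Step 4: coarser cubes.* For $\rho>\rho_1$, define
$$Y_R=\big\{y:\ \text{some }u\in3R\text{ has }|\pi_I(u)-y|\le3C_0\rho^r\text{ and }\sigma_k(\nabla\pi_I(u))\le8C_0\rho^{r-1}\big\}.$$
Lemma 5(c), applied to $(u,v)\mapsto\pi_I(u)+\rho^{r-1}v$ with $t=\lambda\rho$, shows that $Y_R$ is sparse for $R$.

> **(F)** If $y\notin Y_R$, then $g$ takes at most $C$ values on $R\cap g_I^{-1}(y)$.

Let $O$ be the part of the interior of $3R$ where $\sigma_k(\nabla\pi_I)>8C_0\rho^{r-1}$. The tame set $V=\{u\in R:|\pi_I(u)-y|\le C_0\rho^r\}$ lies in $O$ and contains $R\cap g_I^{-1}(y)$. From each point of $V$, solve
$$\dot u=-\nabla\pi_I(u)^+\big(g_I(u)-y\big),$$
where $+$ denotes the pseudoinverse. This vector field is locally Lipschitz on $O$.

By (4), the residual $\xi=g_I(u)-y$ satisfies $\dot\xi=-(\mathrm{Id}+\Delta)\xi$ with $\|\Delta\|\le1/8$. Hence $|\xi(t)|\le2C_0\rho^re^{-t/2}$, and the path has length at most $\rho/2$. Since $y\notin Y_R$, the path stays in a compact subset of $O$. The flow thus exists for all time and converges uniformly to a continuous map $\Phi:V\to O\cap g_I^{-1}(y)$. This map fixes every point of $R\cap g_I^{-1}(y)$.

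On $O$, the matrix $\nabla g_I$ has rank $k$, so Assumption 3 gives $\ker\nabla g_I=\ker\nabla g$. Therefore $g$ is locally constant on the $C^1$ manifold $O\cap g_I^{-1}(y)$. It follows that $g\circ\Phi$ is constant on each component of $V$, and (T1) proves (F).

*Step 5: summation.* For each cell $A$ meeting $S=\bigcup_{R\text{ finest}}S_R$, choose $u_A\in A\cap S$ at which $1/J$ is at least half its supremum over $A\cap S$. Let $R_A$ be the finest cube containing $u_A$. Let $Q_A\subset\mathbb R^k$ be the projection onto the coordinates $I$ of the output cube defining $A$. By (5), the contribution of $I$ to $K$ is at most
$$C\ell^{-k}\sum_A\frac{s^k}{J(u_A)}=C\ell^{-k}\int\sum_{A:\,y\in Q_A}\frac1{J(u_A)}\,dy.\tag{9}$$

Fix $y$ and consider only cells with $y\in Q_A$. We have two counting bounds.

1. By (M), a finest cube contains at most $C$ of the points $u_A$.
2. By (L) and (F), a coarser cube $R$ with $y\notin Y_R$ contains at most $C$ of the points $u_A$ for which $y\notin Y_{R_A}$.

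Charge $A$ to the smallest cube $R\ni u_A$ with $y\in Y_R$. If there is none, charge it to the cube of side $\rho_0$ containing $u_A$.

Each cube receives at most $C$ charges. For a finest cube this is the first bound. For a coarser cube, each charged cell has $y\notin Y_{R_A}$, and the child $R'$ containing $u_A$ has $y\notin Y_{R'}$. One of the two bounds then applies to $R'$.

By (7), the integrand in (9) is at most
$$C\sum_{R\text{ of side }\rho_0}w_R(y)+C\sum_{R}1_{Y_R}(y)\,w_R(y).$$
There are $\rho^{-d}$ cubes of side $\rho$. Using (6) and $\rho_0^{r-1}\asymp\lambda$, we obtain
$$K(\mathcal A_s(g),\ell)\le\frac{C}{\ell^k\lambda}\sum_{\substack{\rho_1\le\rho\le\rho_0\\ \rho\text{ dyadic}}}\rho^{\,r-(d-k+1)}.$$
If $r>d-k+1$, the term $\rho_0$ dominates and gives $C\ell^{-k}\lambda^{-(d-k)/(r-1)}$. If $r<d-k+1$, the term $\rho_1$ dominates and gives $C\ell^{-(k-1)}s^{-(d-k+1)/r}$. Each is (3) for the corresponding $m$. At equality, the sum contributes a factor $1+\log(1/s)$.

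*Step 6: the number of cells.* Since $g$ is Lipschitz, a latent cube of side $s$ meets at most $C$ cells, whose output cubes lie within $Cs$ of one another. One of these cells fills a fraction at least $1/C$ of the latent cube. Every output cube that occurs is thus within $Cs$ of one whose cell contributes at least $1/C$ to $K(\mathcal A_s(g),s)$. Hence $\#\mathcal A_s(g)\le CK(\mathcal A_s(g),s)\le Cs^{-m}$. ∎

### A.2 Proofs for Section 3

**Lemma 6.** *The variable $\tau=1+\sqrt N\,T(\hat P-P)$ satisfies $\sup_{P\in\mathcal P}\mathrm E\tau\le C$.*

*Proof.* For $u$ in a dyadic cube $B$ of side $\ell$, we have $|\Pi_\ell1_A(u)|\le C|A\cap B|/\ell^d$. Consequently,
$$\|\Pi_\ell1_A\|_2^2\le C|A|\max_B\frac{|A\cap B|}{\ell^d},\qquad\sum_A|\Pi_\ell1_A|\le C.$$
Let $H$ be the numerator in (2) at $\mu=P_N-P$. The first bound and the Cauchy–Schwarz inequality give $\mathrm EH\le C\sqrt{K(\mathcal A,\ell)/N}$. By the second, changing one observation changes $H$ by at most $C/N$. Both conclusions also hold for $\ell=0$, and the constants depend only on $(d,\beta,B_u)$.

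McDiarmid's inequality gives, for $x\ge0$,
$$\Pr\big(\sqrt NH>C\sqrt{K(\mathcal A,\ell)}+C\sqrt{L+x}\big)\le e^{-L-x}.$$
Sum over all pairs $(\mathcal A,\ell)$ and integrate in $x$. Together with $\mathrm E\|\Pi_{\ell_*}(P_N-P)\|_2^2\le C\ell_*^{-d}/N$, this yields $\mathrm ET(P_N-P)\le CN^{-1/2}$. Finally, $T(\hat P-P)\le2T(P_N-P)+N^{-1/2}$. ∎

**Proof of Theorem 1, upper bound.** Let $q$ be the density of $\hat P-P$. Then $\int q=0$ and $\|q-\Pi_\ell q\|_\infty\le C\ell^\beta$. Fix $g\in\mathcal G$ and a 1-Lipschitz $f$.

For $i\ge0$, choose $h_i\in\mathcal N(D,2^{-i},t_i)$ within $2^{-i}$ of $g$, where $t_i\le C2^{id/r}$. Put $F_0=f(0)$. For $i\ge1$, let $F_i(u)$ be the value of $f$ at the center of the dyadic cube of side $2^{-i}$ containing $h_i(u)$. With $G_i=F_i-F_{i-1}$,
$$\int(f\circ g)\,q=\sum_{i\ge1}\int G_i\,q.$$

Write $s=2^{-i}$. We have $|G_i|\le Cs$, and $G_i$ is constant on each member of $\mathcal A=\mathcal A_s(h_i)\vee\mathcal A_{2s}(h_{i-1})$. Each cell of $\mathcal A_s(g)$ meets at most $C$ members of $\mathcal A$. Since refinement cannot decrease $K$,
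$$K(\mathcal A,\ell)\le K(\mathcal A\vee\mathcal A_s(g),\ell)\le CK(\mathcal A_s(g),\ell).$$

Let $K_*(s,\ell)=\ell^{-m}(\ell/s)^{(d-m)/(r-1)}$ and $K_*(s,0)=s^{-m}$. Since $rm\ge d$, the function $K_*$ is nonincreasing in $\ell\in[s,s^{1/r}]$, and it equals $s^{-d/r}$ at the right endpoint. Hence $L\le Cs^{-d/r}\le CK_*$. Splitting $q=(q-\Pi_\ell q)+\Pi_\ell q$ and using Theorem 4 gives
$$\Big|\int G_iq\Big|\le C\tau s\Big(\ell^\beta+\sqrt{K_*(s,\ell)/N}\Big)\tag{10}$$
for $\ell=0$ and for $s\le\ell\le s^{1/r}$. Rounding $\ell$ down to a dyadic number affects only the constant.

Put $s_1=N^{-1/(2\beta+m)}$, $\ell_2=N^{-1/(2\beta+d)}$ and $s_2=\ell_2^r$. Then $s_2\le s_1$. We treat three ranges.

*Range $s>s_1$.* Take $\ell=0$. The bounds $C\tau s^{1-m/2}N^{-1/2}$ sum to at most $C\tau(N^{-1/2}+\varepsilon_1)$.

*Range $s_2\le s\le s_1$.* Write $s=s_1^{1-\theta}s_2^\theta$ with $0\le\theta\le1$, and take $\ell=s_1^{1-\theta}\ell_2^\theta\in[s,s^{1/r}]$. Then
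$$K_*(s,\ell)=s_1^{-m(1-\theta)}\ell_2^{-d\theta}=N\ell^{2\beta}.$$
Thus (10) is at most $C\tau s\ell^\beta=C\tau\varepsilon_1^{1-\theta}\varepsilon_2^\theta$. These terms are geometric in $i$ and sum to at most $C\tau(\varepsilon_1+\varepsilon_2)$.

*Range $s<s_2$.* The last term of (2) gives $\|q\|_1\le C\ell_*^\beta+\tau(N\ell_*^d)^{-1/2}\le C\tau\ell_2^\beta$. The bounds $Cs\|q\|_1$ sum to at most $C\tau\varepsilon_2$.

The first sum gains a logarithm if $m=2$, and the second if $\varepsilon_1=\varepsilon_2$. Since $\tau$ does not depend on $f$ or $g$, Lemma 6 completes the proof. ∎

The lower bounds need two lemmas.

**Lemma 7 (Staircase).** *Let $d_1,d_2,n\ge1$ be integers with $rd_2\ne d_1$, and put $M=2^{d_1d_2n}$. There are a smooth map $\Gamma:\mathbb R^{d_1}\to\mathbb R^{d_2}$ and $M$ disjoint congruent cubes in $[0,1)^{d_1}$, of side at least $cM^{-1/d_1}$, such that:*

1. *$\|\Gamma\|_{C^r}\le1/2$ and $\operatorname{rank}\nabla\Gamma\le1$;*
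2. *$\Gamma$ is constant on each cube, and these values are at least $cM^{-\max(r/d_1,1/d_2)}$ apart.*

*If $rd_2=d_1$, the same holds with the separation reduced by a power of $\log M$.*

We call these cubes plateaus.

*Proof.* Put $\gamma_i=\frac18(1+\min(i,n-i))^{-2}$, so that $\sum_{i=1}^n\gamma_i<1/2$. Generation zero is the unit cube. To form generation $i$, cut each cube of generation $i-1$ into $2^{d_1d_2}$ congruent cubes, and shrink each about its center by the factor $1-\gamma_i$. The resulting side is at least $2^{-d_2i-1}$.

Label the children $S$ of each cube bijectively by vectors $z(S)\in\{0,\dots,2^{d_1}-1\}^{d_2}$. Let $\chi_S$ be smooth, equal to one on $S$, and supported inside the cube from which $S$ was shrunk, with $\|\chi_S\|_{C^r}\le C(2^{d_2i}/\gamma_i)^r$. Define
$$\Gamma=c\alpha\sum_{i=1}^n2^{-d_1i}\sum_{S\text{ in generation }i}z(S)\chi_S,\qquad\alpha=\min\{1,2^{(d_1-rd_2)n}\}.$$
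The sets $\{\nabla\chi_S\ne0\}$ are disjoint, so the rank is at most one. The norm is at most $Cc\alpha\sum_i2^{(rd_2-d_1)i}\gamma_i^{-r}\le Cc$.

On the cubes of generation $n$, the map takes distinct values in the lattice of spacing $c\alpha2^{-d_1n}=cM^{-\max(r/d_1,1/d_2)}$. If $rd_2=d_1$, take $\alpha=n^{-2r-1}$ instead. ∎

**Lemma 8 (Assouad's argument).** *Let data laws and target laws $\mu_\omega$ be indexed by $\omega\in\{0,1\}^M$. Let $f_1,\dots,f_M$ be 1-Lipschitz, with the sets $\{f_a\ne0\}$ disjoint. Suppose that $\int f_a\,d\mu_\omega$ depends only on $\omega_a$ and that its two values differ by at least $\delta_0$. Suppose also that flipping one coordinate changes the data law by at most $3/4$ in total variation. Then every estimator satisfies $\max_\omega\mathrm E_\omega\mathcal W(\hat\mu,\mu_\omega)\ge M\delta_0/16$.*

*Proof.* Every sum $\sum_a\pm f_a$ is 2-Lipschitz, so $2\mathcal W(\hat\mu,\mu_\omega)\ge\sum_a|\int f_a\,d(\hat\mu-\mu_\omega)|$. Under a uniform prior on $\omega$, the two-point testing bound shows that each summand has mean at least $\delta_0/8$. ∎

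**Proof of Theorem 1, lower bound.** The first quantity in the theorem is at least the second, so it suffices to bound the second.

Suppose that $g\in\mathcal G$ and that $E_1,\dots,E_{2M}\subset\mathbb U$ are disjoint congruent boxes, each with volume at least $c/M$ and sides at least $c\ell$, where $\ell\le1$. Suppose that their images under $g$ are at least $cs$ apart, and that $N\ell^{2\beta}\le CM$. We claim that the risk with $g$ known is at least of order $s\ell^\beta$.

Let $\varphi_a$ be translates of a smooth bump with values in $[0,1]$, supported inside $E_a$ and equal to one on its middle half. For small $c'$, the densities
$$p_\omega=1+c'\ell^\beta\sum_{a=1}^M\omega_a(\varphi_{2a-1}-\varphi_{2a})$$
belong to $\mathcal P$. Neighboring product laws have Kullback–Leibler divergence at most $Cc'^2N\ell^{2\beta}/M\le1$. Lemma 8 applies with $f_a=(cs/2-\operatorname{dist}(\cdot,g(E_{2a})))_+$ and $\delta_0\asymp s\ell^\beta/M$. This proves the claim.

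Let $\psi(t)=c\sin t$, which is bi-Lipschitz on $[0,1]$. We apply the claim four times.

1. Take $g=(\psi(u_1),0,\dots,0)$, two fixed separated slabs, $s=1$ and $\ell^\beta=N^{-1/2}$. This gives $N^{-1/2}$.
2. Take $g=\Gamma$ with $(d_1,d_2)=(d,D)$ and with the number of plateaus of order $\ell_2^{-d}$. Use the plateaus as boxes, with $\ell=\ell_2$ and $s=\ell_2^r$. This gives $\varepsilon_2$.
3. If $m=k$, take $g=(\psi(u_1),\dots,\psi(u_k),0,\dots,0)$ and $s=\ell=s_1$. The boxes are products of $[0,1)^{d-k}$ with $k$ intervals whose lengths and gaps are of order $s_1$. Their number is of order $s_1^{-m}=Ns_1^{2\beta}$, which gives $\varepsilon_1$.
4. If $m>k$, take $g=(\psi(u_1),\dots,\psi(u_{k-1}),\Gamma(u_k,\dots,u_d))$ with $(d_1,d_2)=(d-k+1,D-k+1)$. This map has rank at most $k$. Choose the number of plateaus of order $s_1^{-\min(d_1/r,d_2)}=s_1^{-(m-k+1)}$. Their values are then $cs_1$ apart, and their sides are at least $cs_1$. Products of plateaus with $k-1$ intervals as above give order $s_1^{-m}$ boxes. With $s=\ell=s_1$, this again gives $\varepsilon_1$. ∎

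### A.3 Proofs for Section 4

The next lemma is a version of the known interpolation rate (Krieg and Sonnleitner, 2024). We include its short proof.

**Lemma 9.** $\mathrm E\int|\hat g-g|\,dP\le Cn_t^{-r/d}$.

*Proof.* By Markov's inequality for polynomials, there is an integer $M_0=M_0(d,r)$ with the following property. If a cube has a sample point in each of its $M_0^d$ congruent subcubes, then the sup-norm on the cube of a polynomial of degree less than $r$ is at most twice its largest absolute value at those points.

For such a cube of side $\rho\ge n_t^{-1/d}$, Taylor's theorem gives $|\hat g-g|\le C\rho^r$ throughout the cube. Since $p\ge b$, a given cube lacks this property with probability at most $C\exp(-cn_t\rho^d)$. Thus, for each $u\in\mathbb U$ and dyadic $\rho\ge n_t^{-1/d}$,
$$\Pr\big(|\hat g(u)-g(u)|>C\rho^r\big)\le C\exp(-cn_t\rho^d).$$
Since $|\hat g-g|\le C$, summing over $\rho$ and integrating in $u$ proves the lemma. ∎

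**Proof of Theorem 2.** *Upper bound.* Suppose that $rD\ge d$. Since $\hat g\in\mathcal G$,
$$\mathcal W(\hat g_\#\hat P,g_\#P)\le\sup_{h\in\mathcal G}\mathcal W(h_\#\hat P,h_\#P)+\int|\hat g-g|\,dP.$$
Apply Lemma 9 and Theorem 1, the latter with sample size at least $N/2$. The exponent $(\beta+r)/(2\beta+d)$ lies between $1/2$ and $r/d$, so $\varepsilon_2\le N^{-1/2}+n_t^{-r/d}$.

If $rD<d$ and $D\ge3$, then $m=D$ and the stated rate has order $n_t^{-1/D}$. The empirical measure of any law on a bounded subset of $\mathbb R^D$ attains this rate (Fournier and Guillin, 2015, Theorem 1).

*Lower bound.* When $g$ is known, the outputs are functions of the latent draws. For $rD\ge d$, Theorem 1 therefore supplies the two terms in $N$. For $rD<d$, those terms are dominated by the term in $n_t$.

To obtain that term, let $P$ be uniform. Take $\Gamma$ from Lemma 7 with $(d_1,d_2)=(d,D)$ and $n_t\le M\le Cn_t$. Denote its plateaus by $S_a$ and its values there by $x_a$. These values are at least $\delta=cM^{-\max(r/d,1/D)}$ apart.

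Let $\varphi_a$ be bumps inside the $S_a$ as above, and let $\mathbf e$ be a coordinate unit vector. For a small $c'\le1/4$, put
$$g_\omega=\Gamma+c'\delta\,\mathbf e\sum_a\omega_a\varphi_a,\qquad f_a(x)=\big(c'\delta-|x-x_a-c'\delta\mathbf e|\big)_+.$$
We have $\|g_\omega\|_{C^r}\le\frac12+Cc'\delta M^{r/d}\le1$. The rank is at most one because $\nabla\Gamma$ vanishes on the plateaus.

The integral of $f_a$ under $(g_\omega)_\#P$ depends only on $\omega_a$, and its two values differ by at least $c\delta/M$. Flipping $\omega_a$ leaves the data unchanged unless a target draw falls in $S_a$. No target draw does so with probability at least $(1-1/M)^{n_t}\ge1/4$. Lemma 8 gives $\mathcal R\gtrsim\delta\asymp n_t^{-\max(r/d,1/D)}$. ∎

### A.4 Auxiliary facts on semialgebraic sets

The constants below are uniform in the coefficients of the defining polynomials.

**(T1)** A set defined from tame sets by a first-order formula of bounded length is tame. A tame set has at most $C$ connected components.

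**(T2)** A tame map has a tame section over its image.

**(T3)** A tame map on $\Omega\subset\mathbb R^\nu$ is $C^1$ outside a closed tame set of dimension less than $\nu$ that contains $\partial\Omega$.

**(T4)** If $Z\subset\mathbb R^\nu$ is tame and has dimension less than $\nu$, its $\delta$-neighborhood meets any cube of side $t$ in volume at most $C\delta t^{\nu-1}$.

**(T5)** If $\zeta$ is a tame map from a subset of $\mathbb R^\nu$ into a cube of side $t$ in $\mathbb R^\nu$, then $\int|\det\nabla\zeta|\le Ct^\nu$.

Facts (T1)–(T3) are quantifier elimination, uniform finiteness, definable choice and $C^1$ cell decomposition, with the coefficients treated as parameters (van den Dries, 1998; Yomdin and Comte, 2004). Fact (T4) follows from Wongkew (1993), because $Z$ lies in an algebraic hypersurface of bounded degree. Fact (T5) follows from the area formula: a point with nonzero determinant is isolated in its fiber, so (T1) bounds the number of such points in each fiber.
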